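# Full Orthogonal Fine-Tuning with a Fixed Adapter: How Restoration and Noise Trade Parameters for Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted Tangent Orthogonal Finetuning (RTOFT) trains a skew-symmetric matrix $S$ in a fixed $m$-dimensional space, its *support*, and repeatedly merges the polar factor of $I+S$ into the weight. We show that this fixed adapter can optimize over the whole rotation group that its support generates. For every smooth loss with bounded derivatives, RTOFT with added isotropic Gaussian noise and a polynomially small step size and tolerance finds an $\epsilon$-stationary point of the full problem. The sum of its step sizes is $\widetilde O((1+\Delta/\epsilon^2)\,\epsilon^{-2\ell})$, where $\Delta$ is the initial loss gap and $\ell$ is the number of rounds of commutators that the support needs to span the Lie algebra. For well-conditioned supports, the hidden factor is $d^{O(\ell+1)}$ in dimension $d$. The slowdown $\epsilon^{-2\ell}$ is optimal, up to logarithms and already for $\Delta=O(\epsilon^2)$, among small-tolerance methods that see the same noisy gradients and raise the loss by at most $\widetilde O(\epsilon^2)$. For $d$ a power of two, $\widetilde O(d^{2^{1-\ell}})$ trainable parameters achieve this slowdown, and such methods need $\Omega(d^{2^{1-\ell}})$ parameters for it at any tolerance. Each further factor $\epsilon^{-2}$ of time thus takes a square root of the number of parameters. In particular, $O(\log^2d)$ parameters suffice with $(d/\epsilon)^{O(\log\log d)}$ steps.

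## 1 Introduction

Orthogonal finetuning adapts a pretrained weight $W$ to $WR$ with a rotation $R$ (Qiu et al., 2023). A rotation of $\mathbb R^d$ has $d(d-1)/2$ degrees of freedom, so practical methods train a small family, such as block-diagonal or butterfly matrices (Liu et al., 2024). Their guarantees then concern only that family. The known ways to recover a guarantee for the full problem keep changing the trained directions (Shalit & Chechik, 2014; Malinovsky et al., 2024; Han et al., 2025).

Zhao et al. (2026) introduced RTOFT to save the cost of building an orthogonal matrix at each step. It evaluates the loss at $R(I+S)$, with $S$ in a fixed support. When the drift $\|S\|_2$ reaches a tolerance $\tau$, a *restoration* multiplies $R$ by the polar factor of $I+S$ and resets $S$. They note that successive restorations form a product of factors, and their butterfly variant beats the exact butterfly parameterization only when it restores. They also show that the gradient after a reset vanishes whenever the full gradient is orthogonal to the support. Their analysis controls the loss of orthogonality and leaves open *whether restoration gives a fixed adapter more capacity that training can actually use*.

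We prove that it does, once the gradient is noisy. Restorations do not commute, so fluctuations in two trained directions move the weight along their commutator. The loss biases this motion downhill, although the optimizer never receives a derivative in that direction. The cost is governed by the sequence

$$\mathcal S_0=\mathcal S,\qquad \mathcal S_{j+1}=\mathcal S_j+\operatorname{span}\{XY-YX:\ X,Y\in\mathcal S_j\},\tag{1}$$

where $\mathcal S$ is the support. We call the first index $\ell$ at which it fills the Lie algebra the *depth*.

Our contributions are the following.

- **Convergence over the full group.** For smooth losses, and with small step size and tolerance, noisy RTOFT finds first- and second-order stationary points of the full problem (Section 3). A fixed support with $d-1$ parameters learns any target rotation in polynomially many steps.
- **A lower bound for every optimizer.** Among methods that see only noisy adapter gradients and nearly never increase the loss, the slowdown $\epsilon^{-2\ell}$ is optimal at small tolerance. For supports given by a graph, it is optimal at every tolerance (Section 4).
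- **Parameters against time.** For $d$ a power of two, the number of parameters that these methods need for slowdown $\epsilon^{-2\ell}$ is $d^{2^{1-\ell}}$, up to a factor $O(\log^2d)$ (Section 5).
- **What is needed.** Convergence fails without restoration or without noise, and a large tolerance delays it exponentially (Section 6).

The results are theoretical. The step sizes are far smaller than practical ones, and the accumulated rotation is stored in full.

## 2 Preliminaries

Let $d\ge3$, and write $|\cdot|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $\mathcal G$ be the group of block-diagonal rotations for a fixed partition of the coordinates. One block gives $\mathcal{SO}(d)$, and several blocks describe several layers. Its Lie algebra $\mathfrak g$ consists of the skew-symmetric matrices with these blocks and has dimension $D$. We put $\Phi(S)=\operatorname{polar}(I+S)=(I+S)(I-S^2)^{-1/2}$.

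**Supports.** A *support* is a subspace $\mathcal S\subseteq\mathfrak g$ of dimension $m$ for which (1) reaches $\mathfrak g$. Let $P_j$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto $\mathcal S_j$, with $P_{-1}=0$. We fix a *conditioning constant* $\kappa\ge1$ such that every unit $Z\in\mathcal S_{j+1}$ can be written as

$$Z=Z_0+\sum_a[X_a,Y_a],\qquad Z_0,X_a,Y_a\in\mathcal S_j,\qquad |Z_0|+\sum_a|X_a||Y_a|\le\kappa .$$

The *support of a graph* consists of the skew-symmetric matrices whose nonzero entries lie on its edges. The blocks of $\mathcal G$ are then the connected components. The space $\mathcal S_j$ is the support of the pairs at distance at most $2^j$, so $\ell=\lceil\log_2(\text{largest diameter})\rceil$. We can take $\kappa=d^{3/2}$ (Appendix A.6).

**Derivatives.** Each $X\in\mathfrak g$ acts on functions by $Xf(U)=\frac{d}{ds}f(Ue^{sX})|_{s=0}$, and $[X,Y]f=XYf-YXf$. The *full gradient* $g$ and the *full Hessian* $H$ of a loss $F$ are defined by

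$$\langle g,X\rangle=XF,\qquad \langle X,HY\rangle=\tfrac12(XY+YX)F\qquad(X,Y\in\mathfrak g).$$

A rotation $U$ is *$\epsilon$-stationary* if $|g(U)|\le\epsilon$. The adapter has access only to the component $P_0g$.

**Assumption.** The loss $F:\mathbb R^{d\times d}\to\mathbb R$ is smooth. On $\{\|A\|_2\le2\}$, its derivatives of orders $1,\dots,\ell+3$ have norm at most one as multilinear forms. Stochastic gradients are conditionally unbiased and differ from $\nabla F$ by at most one in norm. We write $\Delta=F(I)-\min_{\mathcal G}F$.

The bounds can be arranged by rescaling the loss. No convexity or nondegeneracy is assumed.

## 3 Convergence over the Full Group

### 3.1 Noisy RTOFT

Start from $R_0=I$ and $S_0=0$. At step $i$, obtain a stochastic gradient $\widehat G_i$ at $A_i=R_i(I+S_i)$, draw an independent standard Gaussian $\xi_i\in\mathcal S$, and form

$$S'=S_i-\eta\,P_0(R_i^\top\widehat G_i)+\sqrt{2\eta\theta}\,\xi_i .$$

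If $\|S'\|_2\ge\tau$, restore by setting $(R_{i+1},S_{i+1})=(R_i\Phi(S'),0)$. Otherwise set $(R_{i+1},S_{i+1})=(R_i,S')$. Additional restorations are allowed at any step.

For *temperature* $\theta=0$, this is the algorithm of Zhao et al. (2026) with a general support. Let $U_i=R_i\Phi(S_i)$ be the rotation that a final restoration at step $i$ would give. A run of $n$ steps returns $U_J$, with $J$ uniform on $\{0,\dots,n-1\}$. Its *training time* is $t=n\eta$.

### 3.2 Stationarity

All proofs are in Appendix A.

**Theorem 1 (Stationarity over the full group).** *There is an absolute constant $C$ with the following property. Let $0<\theta\le\frac12$, $t\ge2$, and*

$$\tau^2+\eta\le d^{-C}(\theta/t)^3.\tag{2}$$

*Put $\Delta_\theta=\Delta+\theta\log(t/\theta)$. Then noisy RTOFT satisfies*

$$\mathbb E\,|g(U_J)|^2\le d^C\theta+(d\kappa)^{C(\ell+1)}\,\frac{\Delta_\theta}{t\,\theta^{\ell}} .$$

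*With probability at least $1-3\theta$, also $F(U_i)\le F(I)+d^C\theta\log(n/\theta)$ for all $i\le n$.*

With $\theta=\epsilon^2/(2d^C)$, Theorem 1 gives $\mathbb E|g(U_J)|^2\le\epsilon^2$ in training time

$$t=\widetilde O\Big((d\kappa)^{O(\ell+1)}\,(1+\Delta/\epsilon^2)\,\epsilon^{-2\ell}\Big).$$

Since $\Delta\le2\sqrt d$, this takes $n=(d\kappa/\epsilon)^{O(\ell+1)}$ steps. Gradient descent with all $D$ parameters needs training time $O(1+\Delta/\epsilon^2)$ (Boumal et al., 2019). We therefore call $\epsilon^{-2\ell}$ the *slowdown* of the adapter.

The exponent has a simple intuition. The trained directions fluctuate with amplitude $\sqrt\theta$. Their commutators eventually fluctuate with the same amplitude, on a time scale that is longer by $1/\theta$, and can then be paired with each other. Each round of (1) thus costs a factor $1/\theta$ and doubles the length of the available commutators.

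**Theorem 2 (Second-order stationarity).** *There is an absolute constant $C'$ with the following property. Let $\lambda,\delta\in(0,\frac12]$. In addition to the hypotheses of Theorem 1, suppose that*

$$\theta\le(\lambda\delta/d)^{C'},\qquad t\ge\big(d\kappa/(\lambda\delta)\big)^{C'(\ell+1)}\,\Delta_\theta\,\theta^{-\ell-1}.$$

*Then, with probability at least $1-\delta$, we have $|g(U_J)|^2\le d^{C'}\theta/\delta$ and $\lambda_{\min}(H(U_J))\ge-\lambda$.*

The method thus also avoids saddle points whose descent directions lie outside the support. On a landscape without spurious second-order points, this gives global convergence.

**Corollary 3 (Learning an arbitrary rotation).** *Let $R^*\in\mathcal G$, $F(A)=|A-R^*|^2/(6\sqrt d)$, and $\epsilon,\delta\in(0,\frac12]$. With parameters that do not depend on $R^*$, noisy RTOFT achieves $|U_J-R^*|\le\epsilon$ with probability at least $1-\delta$ in $(d\kappa/(\epsilon\delta))^{O(\ell+1)}$ steps.*

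The star graph has $m=d-1$ and $\ell=1$. Training one row and the corresponding column of $S$ therefore learns every rotation in polynomially many steps.

## 4 A Lower Bound for Every Optimizer

We next ask whether momentum, Adam, or a better restoration schedule could remove the slowdown. An *adapter method with noise $\sigma$* chooses at each step any pair $(R_i,S_i)\in\mathcal G\times\mathcal S$, using past answers and private randomness. It receives

$$P_0\big(R_i^\top\nabla F(R_i(I+S_i))\big)+\sigma\xi_i$$

and no loss values. After $n$ steps, it outputs a point of $\mathcal G$. Noisy RTOFT with exact gradients is such a method, with $\sigma^2=2\theta/\eta$.

The method has *budget $\gamma$* on $F$ if, with probability at least $0.9$, all $R_i$, all $R_i\Phi(S_i)$, and the output have loss at most $F(I)+\gamma$.

At a large tolerance, the polar factor contributes matrix products as well as commutators. Let $\mathcal T_j$ be the intersection of $\mathfrak g$ with the span of all products of between $1$ and $2^j$ elements of $\mathcal S$. The *product depth* $\ell^\circ$ is the first $j$ with $\mathcal T_j=\mathfrak g$. We always have $\ell^\circ\le\ell$, with equality for the support of a graph.

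**Theorem 4 (Lower bound).** *Let $\mathcal S\ne\mathfrak g$ be a support. There are constants $c,c'>0$, depending only on $\mathcal S$, such that the following holds for all $\epsilon,\gamma\in(0,c]$. Suppose that an adapter method with noise $\sigma$ has budget $\gamma$ and outputs an $\epsilon$-stationary point with probability at least $0.9$, on every loss that satisfies the Assumption and has $\Delta\le c'\epsilon^2$. Then*

$$n\ge c\,\sigma^2\epsilon^{-2}\gamma^{-\ell^\circ}.$$

*If the method always keeps $\|S_i\|_2\le\gamma^{\ell/2}$, the same bound holds with $\ell$ in place of $\ell^\circ$.*

Fix the support and let $\epsilon\to0$. On these losses, the run in Theorem 1 with $\theta\asymp\epsilon^2$ has budget $\widetilde O(\epsilon^2)$, meets the drift condition, and uses

$$n/\sigma^2=t/(2\theta)=\widetilde O(\epsilon^{-2-2\ell}).$$

Theorem 4 matches this up to logarithms. So the slowdown in Theorem 1 is exact, and no other use of gradients with the same noise improves on it within this budget and drift. The theorem does not show that the factors $\Delta/\epsilon^2$ and $\epsilon^{-2\ell}$ must multiply when $\Delta$ is large.

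## 5 Trainable Parameters against Training Time

**Theorem 5 (Parameter–time law).** *Let $\mathcal G=\mathcal{SO}(d)$ with $d=2^N$ and $N\ge2$, and let $k\ge1$.*

1. *There is an explicit support with depth at most $k$, $\kappa\le d^{3/2}$, and $m\le64N^2d^{2^{1-k}}$.*
2. *Every support with $m+1<\frac12d^{2^{1-k}}$ has product depth at least $k+1$.*

By Theorem 1, the first support has slowdown at most $\epsilon^{-2k}$. By Theorem 4, a support of the second kind has slowdown $\widetilde\Omega(\epsilon^{-2k-2})$ under every adapter method with budget $\widetilde O(\epsilon^2)$, at any tolerance.

For each fixed $\alpha>0$, $O(d^\alpha)$ parameters therefore suffice with polynomially many steps. The choice $k=\lceil\log_2N\rceil$ gives $m\le256\log_2^2d$ and $(d/\epsilon)^{O(\log\log d)}$ steps.

| Support | Parameters $m$ | Depth $\ell$ |
|---|---|---|
| All skew-symmetric matrices | $d(d-1)/2$ | $0$ |
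| Star | $d-1$ | $1$ |
| Path (tridiagonal $S$) | $d-1$ | $\lceil\log_2(d-1)\rceil$ |
| Hypercube (full butterfly, block size two) | $\frac d2\log_2d$ | $\lceil\log_2\log_2d\rceil$ |
| Theorem 5 with $k=2$ | $O(\sqrt d\log^2d)$ | at most $2$ |
| Theorem 5 with $k=\lceil\log_2N\rceil$ | $O(\log^2d)$ | at most $\lceil\log_2\log_2d\rceil$ |

*Table 1: Supports that generate $\mathcal{SO}(d)$. The star and the path have equally many parameters but very different slowdowns.*

## 6 Training without Noise or without Restoration

Without restoration during training, the output lies in the $m$-dimensional set $\Phi(\mathcal S)$. The noise and the small tolerance are needed as well.

**Proposition 6 (Stalling).** *Let $F(A)=\frac12|A-R^*|^2$ with $R^*\in\mathcal G$, and use exact gradients and $\eta\le1$.*

1. *If $\theta=0$ and $|R^*-I|\le\frac1{12}$, then $|U_i-I|\le2|P_0R^*|$ for all $i$, under every restoration schedule.*
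2. *If $\theta>0$, $P_0R^*=0$, and only the drift trigger is used, then the probability of any restoration within $n$ steps is at most $n\,2^{m/2}e^{-\tau^2/(8\theta)}$.*

For $\mathcal S\ne\mathfrak g$, the targets near $I$ with $|P_0R^*|<\frac14|R^*-I|$ form a nonempty open set. Noise-free training never halves its distance to them. The second part shows that a tolerance far above $\sqrt\theta$ can switch the mechanism off for an exponentially long time.

## 7 Related Work

Guarantees for the full problem with few active parameters use random or changing directions, both for rotations (Shalit & Chechik, 2014; Han et al., 2025) and for merged low-rank adapters (Malinovsky et al., 2024). POET also merges orthogonal factors and resamples their supports (Qiu et al., 2025). Our support never changes.

That commutators enlarge the reachable set is the theorem of Chow (1939), and (1) is the classical derived flag (Bryant et al., 1991). Motion planning studies the cost of deliberately steering along such directions (Jean & Prandi, 2015). Dinh et al. (2009) study gradient flows restricted to a distribution and their additional critical points. Gassiat & Suciu (2024) optimize an entire control path at once, whereas RTOFT freezes each factor when it restores.

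The closest earlier result is that of Baudoin et al. (2008), who proposed annealing with fewer noise directions than dimensions on compact homogeneous spaces. Under a gradient estimate for the heat semigroup, they prove convergence with logarithmic cooling, through a spectral gap bound of order $e^{-\mathrm{const}/\theta}$. They aim at global minima in continuous time. We obtain polynomial bounds for local optimality, for a discrete algorithm, together with a lower bound.

Our proofs borrow several tools. Averaging the dissipation of free energy follows Balasubramanian et al. (2022). Commutators of weighted derivatives are standard for Witten Laplacians (Helffer & Nier, 2005). Comparing a discrete method with a diffusion by Girsanov's theorem follows Dalalyan (2017) and Raginsky et al. (2017). Small generating sets of real Pauli strings appear in Tang et al. (2021).

## 8 Conclusion

With restoration and isotropic noise, the number of trainable parameters limits the speed of orthogonal finetuning, while the attainable stationary points are those of the whole generated group. The depth of the support gives the slowdown, and it can be computed before training.

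Several questions remain. We have not optimized condition (2), so the bound on the number of steps is not claimed to be sharp. Minibatch noise alone, which is generally anisotropic, is not covered. Finally, a block-diagonal support generates only itself, so our results do not explain the empirical gain from restoration in that case.

## Appendix A Proofs

In A.1–A.4, $B\ge1$ denotes a quantity bounded by an absolute power of $d$, which may change from line to line. Since $\ell\le D$, we have $k^{O(k)}\le B^k$ for $1\le k\le\ell+3$. Directions of differentiation are unit vectors of $\mathfrak g$, and densities refer to the Haar probability measure.

Applying the chain rule to $F(Ue^{s_1X_1}\cdots e^{s_kX_k})$ gives one term of size at most one for each partition of $\{1,\dots,k\}$. Hence

$$|X_1\cdots X_kF|\le k^k\qquad(1\le k\le\ell+3).\tag{3}$$

In particular, $|g|\le1$, $\|H\|_2\le2$, and the derivatives of $g$ and $H$ of order $1\le k\le\ell+1$ are at most $B^k$. We fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$, with $|\chi^{(k)}|\le(O(k^2))^k$. The usual construction from $e^{-1/x}$ has these bounds.

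### A.1 From the Support to Its Commutators

For a smooth positive probability density $p$ on $\mathcal G$, define the *dissipation*

$$\mathcal I(p)=\mathbb E_p\big|P_0(g+\theta\nabla\log p)\big|^2,$$

where $\langle\nabla f,X\rangle=Xf$. It involves only directions in the support. For $X\in\mathfrak g$, let

$$\mathcal A_Xh=(XF)h-\theta Xh=-\theta\,e^{F/\theta}X(e^{-F/\theta}h).$$

The last expression gives the identity

$$\mathcal A_{[X,Y]}h=\mathcal A_Y(\theta^{-1}\mathcal A_Xh)-\mathcal A_X(\theta^{-1}\mathcal A_Yh).\tag{4}$$

**Lemma 7.** *Let $\Lambda\ge1$, $r=\sqrt{\Lambda\theta}\le1$, and $0\le j\le\ell$. Let $h$ be smooth, and let $w\ge0$ vanish wherever $|P_{j-1}g|>2r$. Suppose that $|h|\le w$ and $|X_1\cdots X_kh|\le(B/r)^kw$ for $k\le j$. Then, for every unit $Z\in\mathcal S_j$,*

$$|\mathbb E_p\mathcal A_Zh|\le(\kappa B\Lambda/r)^j\sqrt{\mathcal I(p)\,\mathbb E_pw^2}.$$

*Proof.* Let $\mathcal N_i(f)$ be the supremum of $|\mathbb E_p\mathcal A_Zf|$ over unit $Z\in\mathcal S_i$. Integration by parts gives $\mathbb E_p\mathcal A_Zf=\mathbb E_p[f\,(ZF+\theta Z\log p)]$, so $\mathcal N_0(f)\le\sqrt{\mathcal I(p)\,\mathbb E_pf^2}$. By (4) and the definition of $\kappa$,

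$$\mathcal N_{i+1}(f)\le2\kappa\max\Big\{\mathcal N_i(f),\ \sup_{Y\in\mathcal S_i,\,|Y|=1}\mathcal N_i(\theta^{-1}\mathcal A_Yf)\Big\}.$$

It therefore suffices to show that, for $k\le j$ and unit $Y_1,\dots,Y_k\in\mathcal S_{j-1}$,

$$\theta^{-k}|\mathcal A_{Y_1}\cdots\mathcal A_{Y_k}h|=e^{F/\theta}\,|Y_1\cdots Y_k(e^{-F/\theta}h)|\le(B\Lambda/r)^kw .$$

Expanding the derivative gives at most $(k+1)^k$ terms. Each is a derivative of $h$ times factors $Y_{i_1}\cdots Y_{i_b}F/\theta$, and the orders add up to $k$. All terms vanish where $w=0$. Elsewhere, a factor with $b=1$ is at most $2r/\theta=2\Lambda/r$. By (3), a factor with $b\ge2$ is at most $b^b\Lambda/r^2\le(b\Lambda/r)^b$. Multiplying these bounds proves the claim. ∎

### A.2 Dissipation Controls the Full Gradient and Hessian

**Lemma 8.** *Every smooth positive probability density $p$ satisfies*

$$\mathbb E_p|g|^2\le B\theta+(\kappa B)^{2(\ell+1)}\,\theta^{-\ell}\,\mathcal I(p).$$

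*Proof.* Let $r^2=\Lambda\theta$, where $\Lambda\le B$ is chosen below. If $r>1$, the claim follows from $|g|\le1$, so assume $r\le1$. Put $u=g/r$ and $q=r^2+|g|^2\le2$. For $0\le j\le\ell$ and each $Z$ in an orthonormal basis of $\mathcal S_j$, define

$$h_{j,Z}=r\,\frac{1+|u|^2}{1+|P_ju|^2}\,\chi(|P_{j-1}u|^2)\,\langle u,Z\rangle,\qquad w_j=r\,\frac{1+|u|^2}{\sqrt{1+|P_ju|^2}}\,\mathbf 1\{|P_{j-1}u|\le2\}.$$

Consider the four factors

$$1+|u|^2,\qquad(1+|P_ju|^2)^{-1},\qquad\chi(|P_{j-1}u|^2),\qquad\langle u,Z\rangle .$$

Their derivatives in $u$ of order $0\le k\le\ell+1$ are bounded by $B^k$ times, respectively,

$$1+|u|^2,\qquad(1+|P_ju|^2)^{-1},\qquad\mathbf 1\{|P_{j-1}u|\le2\},\qquad(1+|P_ju|^2)^{1/2}.$$

Moreover, $|X_1\cdots X_ku|\le(B/r)^k$ for $k\ge1$. The product and chain rules now give

$$|X_1\cdots X_kh_{j,Z}|\le(B/r)^kw_j\qquad(0\le k\le\ell+1),\tag{5}$$

with $B$ independent of $\Lambda$. Also $w_j\le q/r$ for all $j$, and $w_\ell\le\sqrt q$.

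We bound $\sum_{j,Z}\mathcal A_Zh_{j,Z}$ from below. First,

$$\sum_{j,Z}(ZF)\,h_{j,Z}=q\sum_j\frac{|P_ju|^2}{1+|P_ju|^2}\,\chi(|P_{j-1}u|^2)\ge\frac q2-r^2 .$$

Indeed, if $|u|<1$, the right side is negative. Otherwise, the first $j$ with $|P_ju|\ge1$ has cutoff one and contributes at least $q/2$. Second, (5) gives $\theta\sum_{j,Z}|Zh_{j,Z}|\le Bq/\Lambda$. We choose $\Lambda$ so that this is at most $q/4$. Thus

$$\sum_{j,Z}\mathcal A_Zh_{j,Z}\ge q/4-r^2 .$$

Take expectations and apply Lemma 7 to each term. For $j=\ell$, use $w_\ell\le\sqrt q$. For $j<\ell$, use $w_j\le\sqrt{2q}/r$ and $r^{-j-1}\le r^{-\ell}$. With $K=(\kappa B)^{\ell+1}$, we obtain

$$\tfrac14\mathbb E_pq-r^2\le Kr^{-\ell}\sqrt{\mathcal I(p)\,\mathbb E_pq}\le\tfrac18\mathbb E_pq+2K^2r^{-2\ell}\,\mathcal I(p).$$

The lemma follows from $\theta\le r^2\le B\theta$. ∎

**Lemma 9.** *Let $0<\lambda\le1$, $\Lambda\ge1$, and $r=\sqrt{\Lambda\theta}\le\lambda^3$. Then*

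$$\lambda\,\mathbb P_p\big(\lambda_{\min}(H)\le-\lambda\big)\le\frac{Br}{\lambda^3}+B\,\mathbb P_p(|g|\ge r)+(\kappa B\Lambda)^{\ell+1}\sqrt{\mathcal I(p)/\theta^{\ell+1}} .$$

*Proof.* Build from $\chi$ a function $\psi:\mathbb R\to[0,1]$ that is supported in $[-3,0]$, equals one on $[-2,-\lambda]$, and satisfies $|\psi^{(k)}|\le(O(k^2)/\lambda)^k$. Write $\psi(H)=\int\widehat\psi(s)e^{isH}ds$. By Duhamel's formula, the $k$-th derivative of $H\mapsto e^{isH}$ on symmetric operators has norm at most $|s|^k$. Also,

$$\int|\widehat\psi(s)|\,|s|^kds=O\big(\|\psi^{(k)}\|_{L^1}+\|\psi^{(k+2)}\|_{L^1}\big).$$

Hence $\|X_1\cdots X_k\psi(H)\|_2\le(B/\lambda^3)^k\le(B/r)^k$ for $1\le k\le\ell+1$.

For $Z$ in an orthonormal basis of $\mathfrak g$, let $h_Z=\chi\,\langle Z,\psi(H)g\rangle$, where $\chi$ is evaluated at $|g|^2/r^2$. These functions satisfy the hypotheses of Lemma 7 with $j=\ell$ and $w=2r\,\mathbf 1\{|g|\le2r\}$. Since $\psi(H)$ is symmetric, $\sum_Z\langle Z,\psi(H)Zg\rangle=\operatorname{tr}(\psi(H)H)$. Therefore,

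$$\begin{aligned}\sum_Z\mathcal A_Zh_Z={}&\chi\langle g,\psi(H)g\rangle-\theta\chi\operatorname{tr}(\psi(H)H)\\&-\theta\chi\sum_Z\langle Z,(Z\psi(H))g\rangle-\theta\sum_Z(Z\chi)\langle Z,\psi(H)g\rangle .\end{aligned}$$

The first term is nonnegative. The second is at least $\theta\lambda\mathbf 1\{\lambda_{\min}(H)\le-\lambda\}-\theta\mathbf 1\{|g|\ge r\}$. The last two have absolute values at most $\theta Br/\lambda^3$ and $\theta B\mathbf 1\{|g|\ge r\}$. Take expectations, apply Lemma 7, and divide by $\theta=r^2/\Lambda$. ∎

### A.3 Comparison with a Diffusion over the Whole Run

Let $W$ be a standard Brownian motion in $\mathcal S$, and consider the Stratonovich equation

$$d\Gamma_s=\Gamma_s\circ\big(-P_0g(\Gamma_s)\,ds+\sqrt{2\theta}\,dW_s\big).\tag{6}$$

For an orthonormal basis $(E_a)$ of $\mathcal S$, its generator is $\sum_a(\theta E_a^2-(E_aF)E_a)$. It is reversible with respect to $e^{-F/\theta}$.

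We start it from a slightly smoothed identity. Let $\rho=d^{-C_1}\theta^2/t$, for a large absolute constant $C_1$. By the volume bound on covering numbers in $\mathbb R^{d^2}$, the set $\{|U-I|\le\rho\}$ has Haar measure at least $(1+2\sqrt d/\rho)^{-d^2}$. Hence there is a smooth density $p_*$ supported in $\{|U-I|\le2\rho\}$ with

$$\log\sup p_*\le B\log(t/\theta).\tag{7}$$

Let $\Gamma_0$ have density $p_0=(1-\rho^2)p_*+\rho^2$. Then $\mathbb E|\Gamma_0-I|^2\le B\rho^2$.

**Lemma 10.** *Under the hypotheses of Theorem 1, there is a process $\widetilde\Gamma$, coupled with the run, whose law on $[0,t]$ is within $\theta$ of that of $\Gamma$ in total variation. It satisfies*

$$\mathbb E\max_{i\le n}|\widetilde\Gamma_{i\eta}-U_i|^2\le\theta^3,\qquad\mathbb E|\widetilde\Gamma_s-U_{\lfloor s/\eta\rfloor}|^2\le\theta^3\quad(0\le s\le t).$$

*Proof.* Realize $\sqrt\eta\,\xi_i$ as $W_{(i+1)\eta}-W_{i\eta}$, and let $b_i=P_0(R_i^\top\nabla F(A_i))$. Draw $\widetilde\Gamma_0$ from $p_0$, independently of the run. On $[i\eta,(i+1)\eta]$, let $\widetilde\Gamma$ solve (6) with $b_i$ in place of $P_0g$.

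*One step.* Condition on the past at time $i\eta$. Put $a=\tau+\sqrt\eta$ and $w=\sqrt{2\eta\theta}\,\xi_i$. The update of $S$ is $v=w-\eta b_i-\eta\zeta$, where $\zeta$ is centered and $|\zeta|\le1$. Whether or not a restoration follows,

$$N_i:=U_i^\top U_{i+1}=\Phi(S_i)^\top\Phi(S_i+v).$$

The power series $\Phi(S)=I+S+\frac12S^2+\cdots$ has coefficients bounded by one. As $\|S_i\|_2\le\tau\le\frac14$, Taylor's theorem gives

$$N_i=I+v+\tfrac12v^2+L(v)+O(B\tau|v|^2+B|v|^3).$$

Here $L$ is linear, depends only on $S_i$, and has norm $O(\tau)$. For $|v|>\frac14$, the estimate holds because $N_i$ is orthogonal. The Stratonovich–Taylor expansion of the linear equation for $\widetilde\Gamma$ gives

$$M_i:=\widetilde\Gamma_{i\eta}^\top\widetilde\Gamma_{(i+1)\eta}=I+w-\eta b_i+\Omega+e,\qquad\Omega=2\theta\int_{i\eta}^{(i+1)\eta}(W_s-W_{i\eta})\circ dW_s,$$

with $\|e\|_{L^2}\le B\eta^{3/2}$. We have $\mathbb E\Omega=\frac12\mathbb Ew^2$ and $\|\Omega\|_{L^2}\le B\eta$. Subtracting the two expansions,

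$$M_i-N_i=\eta\zeta+(\Omega-\tfrac12w^2)-L(v)+e',\qquad\|e'\|_{L^2}\le B\eta a .$$

Thus $|\mathbb E(M_i-N_i)|\le B\eta a$ and $\|M_i-N_i\|_{L^2}\le B\sqrt\eta\,a$. Since $\|N_i-I\|_{L^2}\le B\sqrt\eta$, the same two bounds hold for $(M_i-N_i)N_i^\top$.

*The whole run.* The matrix $Q_i=\widetilde\Gamma_{i\eta}U_i^\top$ satisfies $|Q_i-I|=|\widetilde\Gamma_{i\eta}-U_i|$ and

$$Q_{i+1}-Q_i=\widetilde\Gamma_{i\eta}\,(M_i-N_i)N_i^\top\,U_i^\top .$$

The outer factors are orthogonal and known at time $i\eta$, so errors add up without being amplified. Summing the conditional means and applying Doob's inequality to the remaining martingale gives

$$\mathbb E\max_{i\le n}|\widetilde\Gamma_{i\eta}-U_i|^2\le B(\rho^2+t^2a^2).$$

Moving to a time inside a step adds $B\eta$. By (2) and the choice of $\rho$, both mean square errors in the lemma are at most $\theta^3/(16t)$ when $C_1$ and $C$ are large.

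*Change of measure.* For $i=\lfloor s/\eta\rfloor$, the Assumption gives

$$|b_i-P_0g(\widetilde\Gamma_s)|\le|R_i-\widetilde\Gamma_s|+|A_i-\widetilde\Gamma_s|\le2|U_i-\widetilde\Gamma_s|+2\sqrt d\,\tau .$$

This drift error is bounded, lies in $\mathcal S$, and has mean square at most $\theta^3/t$. By Girsanov's theorem and data processing, the relative entropy of the law of $\widetilde\Gamma$ with respect to that of $\Gamma$ is at most $\frac1{4\theta}\cdot t\cdot\theta^3/t=\theta^2/4$. Pinsker's inequality completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 3

*Theorem 1.* The semigroup of (6) preserves smooth positive functions. By reversibility, the density $p_s$ of $\Gamma_s$ is therefore smooth and positive. It solves $\partial_sp=\sum_aE_a(\theta E_ap+pE_aF)$. Integration by parts shows that the free energy

$$\mathcal F(p)=\int Fp+\theta\int p\log p$$

satisfies $\frac d{ds}\mathcal F(p_s)=-\mathcal I(p_s)$. We have $\mathcal F\ge\min_{\mathcal G}F$, and (7) gives $\mathcal F(p_0)\le F(I)+B\theta\log(t/\theta)$. The functional $\mathcal I(p)=\int|P_0(gp+\theta\nabla p)|^2/p$ is convex. The average $\bar p=\frac1t\int_0^tp_s\,ds$ therefore satisfies

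$$\mathcal I(\bar p)\le B\Delta_\theta/t .\tag{8}$$

Let $T$ be uniform on $[0,t]$, and take $J=\lfloor T/\eta\rfloor$. Since $g$ is $2$-Lipschitz and $|g|\le1$, Lemma 10 gives

$$\mathbb E|g(U_J)|^2\le2\,\mathbb E_{\bar p}|g|^2+2\theta+8\theta^3 .$$

Lemma 8 and (8) now prove the first claim.

For the second claim, note that $p_*\le(\sup p_*)\,e^{(F(I)+2\rho-F)/\theta}$ pointwise. The right side is invariant under (6), so it bounds the density at all times of the diffusion started from $p_*$. A union bound gives

$$\mathbb P\Big(\max_{i\le n}F(\Gamma_{i\eta})>F(I)+\gamma\Big)\le\rho^2+(n+1)(\sup p_*)\,e^{(2\rho-\gamma)/\theta}.$$

By (7) and $n\ge t$, this is at most $\theta$ for $\gamma=B\theta\log(n/\theta)$. Passing to $\widetilde\Gamma$ costs probability $\theta$. By Markov's inequality, $\max_i|\widetilde\Gamma_{i\eta}-U_i|\le\theta$ except with probability $\theta$. As $F$ is $1$-Lipschitz, the claim follows. ∎

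*Theorem 2.* For large $C'$, (8) and Lemma 8 give $\mathbb E_{\bar p}|g|^2\le B\theta$, and Theorem 1 gives $\mathbb E|g(U_J)|^2\le B\theta$. By Markov's inequality, the gradient bound fails with probability at most $\delta/2$.

Apply Lemma 9 to $\bar p$, with $\lambda/2$ in place of $\lambda$. Since $\mathbb P_{\bar p}(|g|\ge r)\le B/\Lambda$, a choice $\Lambda=B/(\lambda\delta)$ makes the second term at most $\lambda\delta/24$. For large $C'$, the bound on $\theta$ ensures $r\le(\lambda/2)^3$ and makes the first term at most $\lambda\delta/24$. The bound on $t$ and (8) do the same for the third. Hence

$$\mathbb P\big(\lambda_{\min}(H(\Gamma_T))\le-\lambda/2\big)\le\delta/4 .$$

The Hessian is $B$-Lipschitz on $\mathcal G$. By Lemma 10, $\lambda_{\min}(H(U_J))\ge-\lambda/2-B\theta\ge-\lambda$, except with probability $\delta/4+2\theta\le\delta/2$. ∎

*Corollary 3.* Let $c=1/(6\sqrt d)$. The loss satisfies the Assumption. If $U^\top R^*$ has rotation angles $\varphi_j$, then

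$$|g(U)|^2=8c^2\sum_j\sin^2\varphi_j,\qquad|U-R^*|^2=4\sum_j(1-\cos\varphi_j).$$

The Hessian along the unit generator of the $j$-th plane is $2c\cos\varphi_j$. If $\lambda_{\min}(H(U))\ge-c$, then every $\cos\varphi_j\ge-\frac12$. Thus $1-\cos\varphi_j\le2\sin^2\varphi_j$ and $|U-R^*|\le|g(U)|/c$. Apply Theorem 2 with $\lambda=c$ and $\theta=(\epsilon\delta/d)^{O(1)}$, using $\Delta\le2\sqrt d$. ∎

### A.5 Proof of Theorem 4

In this subsection, implicit constants may depend on $\mathcal S$. We first construct a coordinate that the support can hardly see.

**Lemma 11.** *Let $k\ge1$, and let $V_0\subseteq\dots\subseteq V_{k-1}\subsetneq\mathfrak g$ be subspaces with $[V_j,V_j]\subseteq V_{j+1}$ for $j\le k-2$. There is a smooth function $z$ near $I$ with $z(I)=0$ and $|\nabla z(I)|=1$ such that*

$$Xz(U)=O(|U-I|^{k-j})\qquad\text{for unit }X\in V_j,\quad0\le j<k .$$

*Proof.* Use coordinates $U=e^x$, in which $X$ acts as $\partial_X$ plus a vector field vanishing at $x=0$. By induction on $i\le k$, we construct a polynomial $z$ with $Xz=O(|x|^a)$ for all $X\in V_{k-a}$ and $1\le a\le i$. For $i=1$, take a unit linear functional that vanishes on $V_{k-1}$.

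Suppose that the claim holds for some $i<k$. For $X\in V_{k-i-1}$, write $Xz=f_X+O(|x|^{i+1})$, where $f_X$ is homogeneous of degree $i$ and linear in $X$. For $X,Y\in V_{k-i-1}$, we have $XYz-YXz=[X,Y]z=O(|x|^i)$. Comparing terms of degree $i-1$ gives $\partial_Xf_Y=\partial_Yf_X$.

Split $x=x'+x''$ with $x'\in V_{k-i-1}$ and $x''\perp V_{k-i-1}$, and put

$$f(x)=\int_0^1f_{x'}(sx'+x'')\,ds .$$

This polynomial is homogeneous of degree $i+1$. For $X\in V_{k-i-1}$, the symmetry above gives

$$\partial_Xf=\int_0^1\frac d{ds}\big[s\,f_X(sx'+x'')\big]\,ds=f_X .$$

Hence $X(z-f)=O(|x|^{i+1})$ for these $X$. Subtracting $f$ changes every first derivative by $O(|x|^i)$. It therefore preserves the earlier conditions and the gradient at $I$. ∎

Apply Lemma 11 with $k=\ell^\circ$ and $V_j=\mathcal T_j$. Extend $z$ to a neighborhood of $I$ in $\mathbb R^{d\times d}$ through the nearest-point projection onto $\mathcal G$. Multiply it by a fixed cutoff that equals one near $I$. For $R$ near $I$ and small $S\in\mathcal S$, we then have $z(R(I+S))=z(R\Phi(S))$. Define

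$$F_0(A)=\frac{|A-I|^2}{12\sqrt d},\qquad F_\pm=F_0\pm3\epsilon z .$$

For small $\epsilon$, these three losses satisfy the Assumption. They have $\Delta=O(\epsilon^2)$, because $z(U)=O(|U-I|)$.

Let $\mathcal K=\{U\in\mathcal G:F_0(U)\le\gamma\}$. Stop the method when it first proposes an $R_i$, an $R_i\Phi(S_i)$, or an output outside $\mathcal K$. At every query $(R,S)$ before that time, $|S|$ and $|R\Phi(S)-I|$ are $O(\sqrt\gamma)$.

The derivative of $S\mapsto z(R\Phi(S))$ in a unit direction $E\in\mathcal S$ is $(Yz)(R\Phi(S))$, where

$$Y=\Phi(S)^\top\,d\Phi_S(E)\in\mathfrak g .$$

Expand $Y=\sum_{a<k}Y_a+O(|S|^k)$, with $Y_a$ homogeneous of degree $a$ in $S$. Each $Y_a$ lies in $\mathfrak g$ and is a combination of products of $a+1\le2^a$ elements of $\mathcal S$. Thus $Y_a\in\mathcal T_a$, and Lemma 11 gives

$$|Yz|\le\sum_{a<k}O\big(\gamma^{a/2}\gamma^{(k-a)/2}\big)+O(\gamma^{k/2})=O(\gamma^{k/2}).$$

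The mean answers for $F_0$ and $F_\pm$ therefore differ by $O(\epsilon\gamma^{k/2})$.

Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the stopped runs. The chain rule for relative entropy gives

$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=O(n\epsilon^2\gamma^k/\sigma^2).$$

If $n<c\sigma^2\epsilon^{-2}\gamma^{-k}$ with $c$ small, both total variation distances are at most $0.1$. By the budget on $F_0$, the run is then stopped with probability at most $0.2$ under $\mathbb P_\pm$.

Let $\mathcal E_\pm$ be the event that the run is not stopped and its output is $\epsilon$-stationary for $F_\pm$. Then $\mathbb P_\pm(\mathcal E_\pm)\ge0.7$, so $\mathbb P_0(\mathcal E_+)$ and $\mathbb P_0(\mathcal E_-)$ are both at least $0.6$. But on $\mathcal K$, the full gradients of $F_+$ and $F_-$ differ by $6\epsilon|\nabla z|\ge3\epsilon$. The two events are disjoint, which is a contradiction.

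For the last claim, take $k=\ell$ and $V_j=\mathcal S_j$. Now $Y=E+O(|S|)=E+O(\gamma^{\ell/2})$, so again $|Yz|=O(\gamma^{k/2})$. The rest of the argument is unchanged. ∎

### A.6 Proof of Theorem 5

*Conditioning.* Suppose that $\mathfrak g$ has an orthonormal basis in which each commutator of basis elements is either zero or a multiple of a basis element, with coefficient at least $d^{-1/2}$ in absolute value. If basis elements span $\mathcal S$, they span every $\mathcal S_j$. Expanding a unit vector in the basis shows that $\kappa=\sqrt{dD}\le d^{3/2}$ is admissible. For graphs, this applies to $E_{ab}=(e_ae_b^\top-e_be_a^\top)/\sqrt2$, since $[E_{ac},E_{cb}]=E_{ab}/\sqrt2$ for distinct $a,b,c$.

*Construction.* Regard $\mathbb R^d$ as a tensor product of $N$ copies of $\mathbb R^2$, which we call sites. For $a=(x,y)\in\mathbb F_2^N\times\mathbb F_2^N$, let

$$\Sigma_a=\bigotimes_{i=1}^N\begin{pmatrix}0&1\\1&0\end{pmatrix}^{x_i}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{y_i},\qquad\phi(a)=x\cdot y .$$

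Then $\Sigma_a\Sigma_b=\pm\Sigma_{a+b}$ and $\Sigma_a^\top=(-1)^{\phi(a)}\Sigma_a$. The matrices $\Sigma_a/\sqrt d$ with $\phi(a)=1$ form an orthonormal basis of $\mathfrak g$. If $\phi(a)=\phi(b)=1$, then $[\Sigma_a,\Sigma_b]$ equals $\pm2\Sigma_{a+b}$ when $\phi(a+b)=1$, and zero otherwise. The bound on $\kappa$ therefore applies.

Divide the sites into $2^k$ possibly empty groups of size at most $\lceil N/2^k\rceil$. Also cover the sites by at most $N$ pairs, called hubs. Let $\mathcal S$ be spanned by the skew-symmetric $\Sigma_a$ for which $a$ vanishes outside the union of one group and one hub. Then

$$m\le N^2\,4^{\lceil N/2^k\rceil+2}\le64N^2d^{2^{1-k}} .$$

We prove the following claim by induction on $j$. If $\phi(a)=1$, and $a$ is nonzero on some hub and vanishes outside that hub and $2^j$ groups, then $\Sigma_a\in\mathcal S_j$. The case $j=0$ is the definition.

For the inductive step, write $a=v_1+v_2+w$. Here $w\ne0$ is the restriction of $a$ to the hub, and $v_1,v_2$ lie outside the hub, each in half of the groups. The form $\omega(b,b')=\phi(b+b')+\phi(b)+\phi(b')$ is bilinear, alternating, and nondegenerate on the space $\mathbb F_2^4$ of the hub.

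Both level sets of $\phi$ span this space. The level set $\phi=0$ contains the standard basis, and each standard basis vector is the sum of two vectors with $\phi=1$. We can therefore choose $w_1$ on the hub with

$$\omega(w_1,w)=1,\qquad\phi(w_1)=1+\phi(v_1).$$

Put $w_2=w+w_1$. Both $w_1$ and $w_2$ are nonzero, since each pairs to one with $w$. As $\phi(v_1)+\phi(v_2)+\phi(w)=1$,

$$\phi(w_2)=\phi(w)+\phi(w_1)+1=1+\phi(v_2).$$

Hence $\Sigma_{v_1+w_1}$ and $\Sigma_{v_2+w_2}$ are skew-symmetric and lie in $\mathcal S_{j-1}$. Their commutator is $\pm2\Sigma_a$, which proves the claim. Every nonzero $a$ is nonzero on some hub, so $\mathcal S_k=\mathfrak g$.

*Converse.* Counting products gives $\dim\mathcal T_k\le(m+1)^{2^k}$. If $\mathcal T_k=\mathfrak g$, then $m+1\ge(d^2/4)^{2^{-k}}\ge\frac12d^{2^{1-k}}$. ∎

### A.7 Proof of Proposition 6

Within a cycle, let $M=R^\top R^*$ and $b=P_0M$. The gradient with respect to $S$ is $S-b$.

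For the first part, $S=sb$ with $0\le s\le1$ throughout the cycle, so $|S|\le|b|\le|M-I|$. A restoration replaces $M$ by

$$\Phi(S)^\top M=M+(\Phi(S)^\top-I)+(\Phi(S)^\top-I)(M-I).$$

The eigenvalues of $\Phi(S)$ give $|\Phi(S)-I|\le|S|$ and $|\Phi(S)-I-S|\le|S|^2$. As long as $|M-I|\le\frac14$, the new value $b'$ therefore satisfies

$$|b'|\le|b|-|S|+|S|^2+|S|\,|M-I|\le|b|-\tfrac12|S| .$$

The norms $|S|$ at all restorations, including a final one, thus sum to at most $2|P_0R^*|$. This sum bounds $|U_i-I|$. It also keeps $|M-I|\le3|R^*-I|\le\frac14$, which closes the induction.

For the second part, until the first restoration the iterates follow

$$S_{i+1}=(1-\eta)S_i+\sqrt{2\eta\theta}\,\xi_i .$$

The solution of this recursion is a centered Gaussian with variance at most $2\theta$ in each of its $m$ coordinates. Hence $\mathbb E\,e^{|S_i|^2/(8\theta)}\le2^{m/2}$. Since $\|S_i\|_2\le|S_i|$, Markov's inequality and a union bound finish the proof. ∎
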